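\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Note on Heights and the Error of Pseudo Skeleton Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the bound of de Hoog and Hegland for the Chebyshev error of a maximal volume pseudo skeleton approximation. It covers rectangular submatrices of every size and yields the original constant.

The proof rests on the rule that volume is base times height. Deleting a row and a column of a matrix gives the same volume as replacing that row by a coordinate vector, so the rule also measures the submatrices which compete with the chosen one. This removes the need for the Cauchy--Binet formula, adjugates, Schur complements and bordered Gram determinants.
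\end{abstract}

\section{Introduction}

Truncating the singular value decomposition of $M\in\R^{m,n}$ after $r$ terms leaves an error of at most $\sigma_{r+1}(M)$ in the Chebyshev norm
\[\|X\|_C=\max_{i,j}|X_{i,j}|.\]
Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Comparable accuracy can be reached from a few rows and columns of $M$, provided they cross in a submatrix of large volume. For $X\in\R^{k,N}$ with $k\le N$, the volume is
\[\vol(X)=\sigma_1(X)\cdots\sigma_k(X)=\det(XX^T)^{1/2}.\]

\begin{definition}[Pseudo skeleton approximation]
Let $1\le p\le q\le n$ and, after reordering rows and columns, write
\[M=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A\in\R^{p,q}.\]
With $A^+$ the Moore--Penrose inverse, the pseudo skeleton approximation built on $A$ is
\[\widehat M=\begin{bmatrix}A\\ C\end{bmatrix}A^+\begin{bmatrix}A&B\end{bmatrix}.\]
It has maximal volume if no $p\times q$ submatrix of $M$ has a larger volume than $A$.
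\end{definition}

Throughout, $\rank(M)\ge p+1$. A submatrix $A$ of maximal volume then has $\vol(A)>0$, and the rank of $\widehat M$ is $r=p$. Submatrices with $p>q$ are covered by transposition. The two classical estimates are as follows.

\begin{theorem}[Goreinov--Tyrtyshnikov \cite{GT01}]
A maximal volume approximation with $p=q$ satisfies
\[\|M-\widehat M\|_C\le (r+1)\,\sigma_{r+1}(M).\]
\end{theorem}

\begin{theorem}[Osinsky--Zamarashkin \cite{OZ18}, the case $r=p$]
A maximal volume approximation with $p\le q$ satisfies
\[\|M-\widehat M\|_C^2\le \frac{(r+1)\,\sigma_{r+1}(M)^2}{1-r/(q+1)}.\]
\end{theorem}

De Hoog and Hegland \cite{dHH21} replaced the last numerator by the harmonic mean of $\sigma_1^2,\dots,\sigma_{r+1}^2$, which is much smaller when the singular values decay slowly. Their result is Theorem~\ref{thm:general} below, and Theorem~\ref{thm:spd} is its companion for positive definite matrices.

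For $p=q$ there is a short proof by Cramer's rule, see Allen, Lai and Shen \cite{ALS23} and Ullrich \cite{U26}. It inverts the matrix $Z$ obtained by bordering $A$ with one row and one column, and so does not apply when $p<q$. The proof in \cite{dHH21} for general $q$ has three computational parts. Block elimination, a Schur complement in a Gram matrix and monotonicity of the determinant bound the error by $\vol(Z)/\vol(A)$. The trace of the adjugate of $ZZ^T$ accounts for the deletion of a row. A Cauchy--Binet lemma from \cite{MO18} accounts for the deletion of a column. The later treatment in \cite[Propositions 3 and 5--7]{dHH25} uses an exact bordered Gram identity, symmetric polynomials and a count of minors.

We keep the bordered matrix, the ratio of volumes and the appeal to interlacing from these papers, but dispense with the determinant calculations. The point is that deleting row $k$ and column $l$ of $Z$ has the same effect on the volume as replacing row $k$ by the $l$-th coordinate vector. This changes one height of a parallelepiped and leaves its base alone. What remains is a comparison of lengths, which Pythagoras' theorem settles. Apart from elementary linear algebra, we quote only the interlacing inequality \cite[Corollary 7.3.6]{HJ13}:
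\begin{equation}\label{eq:interlace}
\sigma_k(Z)\le\sigma_k(X)\quad\text{whenever $Z$ is a submatrix of $X$.}
\end{equation}

\section{The Positive Definite Case}

We begin with the notation used for both theorems. Let $Z\in\R^{p+1,N}$, $N\ge p+1$, have rows $z_1^T,\dots,z_{p+1}^T$. Let $P_k$ be the orthogonal projector onto the vectors perpendicular to all $z_t$ with $t\ne k$. The $k$-th \emph{height} of $Z$ is the Euclidean length $h_k=\|P_kz_k\|$, and the $k$-th \emph{base} $\beta_k$ is the volume of $Z$ without row $k$.

Adding a multiple of one row to another preserves volume. We may therefore replace $z_k$ by $P_kz_k$, which is perpendicular to the other rows. This gives the familiar rule
\begin{equation}\label{eq:bh}
\vol(Z)=\beta_kh_k,\qquad k=1,\dots,p+1.
\end{equation}
In particular, if the largest base is positive, its height is the smallest.

As in \cite{dHH21}, for a positive semidefinite matrix $S$ whose largest eigenvalues are $\lambda_1\ge\dots\ge\lambda_{r+1}>0$, put
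\[H(\lambda_1,\dots,\lambda_{r+1})=\frac{r+1}{\lambda_1^{-1}+\dots+\lambda_{r+1}^{-1}},\qquad
\zeta_r(S)=\frac{H(\lambda_1,\dots,\lambda_{r+1})}{\lambda_{r+1}}.\]
The harmonic mean $H$ enters through the smallest height.

\begin{lemma}\label{lem:height}
If $Z$ is a submatrix of a matrix $X$ with $\rank(X)\ge p+1$, then
\[\min_k h_k^2\le H\bigl(\sigma_1(X)^2,\dots,\sigma_{p+1}(X)^2\bigr).\]
\end{lemma}

\begin{proof}
If the rows of $Z$ are dependent, some height is zero. Otherwise $P_kz_k/h_k^2$ lies in the row space of $Z$ and is mapped by $Z$ to the $k$-th coordinate vector, so it is the $k$-th column of $Z^+$. Taking the Frobenius norm and using \eqref{eq:interlace},
\[\frac{p+1}{\min_k h_k^2}\ge\sum_{k=1}^{p+1}h_k^{-2}=\|Z^+\|_F^2
=\sum_{k=1}^{p+1}\sigma_k(Z)^{-2}\ge\sum_{k=1}^{p+1}\sigma_k(X)^{-2}.\qedhere\]
\end{proof}

The equality in the middle is the well-known negative second moment identity, see \cite[Lemma A.4]{TV10}. The positive definite bound now follows at once. Its proof is a geometric reading of the original one and serves as a model for the next section.

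\begin{theorem}[de Hoog--Hegland {\cite[Theorem 3]{dHH21}}]\label{thm:spd}
Let $M\in\R^{n,n}$ be symmetric positive definite, and let $\widehat M$ be built on a principal submatrix $A$ of order $r=p<n$ with maximal volume. Then
\[\|M-\widehat M\|_C\le\zeta_r(M)\,\lambda_{r+1}(M).\]
\end{theorem}

\begin{proof}
Write $M=FF^T$, where $F\in\R^{n,n}$ has rows $f_i^T$. Let $P$ project orthogonally onto the vectors perpendicular to $f_1,\dots,f_p$. Then $M-\widehat M=FPF^T$ has entries $\langle Pf_i,Pf_j\rangle$, so its Chebyshev norm is $\|Pf_i\|^2$ for some $i>p$.

Let $Z$ have rows $f_1^T,\dots,f_p^T,f_i^T$. Its squared bases are principal minors of $M$, and the largest is $\beta_{p+1}^2=\det A>0$. Hence $\|Pf_i\|=h_{p+1}$ is the smallest height. Apply Lemma~\ref{lem:height} with $X=F$, noting that $\sigma_k(F)^2=\lambda_k(M)$.
\end{proof}

\section{The General Case}

For a general matrix the error need not be a height of the bordered submatrix. We show that it exceeds the smallest height by at most the factor $(1-r/(q+1))^{-1/2}$.

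\begin{theorem}[de Hoog--Hegland {\cite[Theorem 4]{dHH21}}]\label{thm:general}
Let $M\in\R^{m,n}$ have rank at least $p+1$. Every maximal volume pseudo skeleton approximation with $r=p\le q$ satisfies
\[\|M-\widehat M\|_C\le\sqrt{\frac{\zeta_r(M^TM)}{1-r/(q+1)}}\;\sigma_{r+1}(M).\]
\end{theorem}

One further observation is needed. Together with \eqref{eq:bh} it takes the place of Cramer's rule. We write $e_1,\dots,e_{q+1}$ for the coordinate vectors of $\R^{q+1}$.

\begin{lemma}\label{lem:delete}
If $Z_{kl}$ arises from $Z\in\R^{p+1,q+1}$ by deleting row $k$ and column $l$, then
\begin{equation}\label{eq:delete}
\vol(Z_{kl})=\beta_k\,\|P_ke_l\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bh}, the right-hand side is the volume of $Z$ with row $k$ replaced by $e_l^T$. Use this row to clear the rest of column $l$. It is then a unit vector perpendicular to the other rows, and those rows form $Z_{kl}$ with a zero column inserted.
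\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The first $p$ rows of $M-\widehat M$ vanish because $AA^+=I$. Suppose first that $n>q$. Any other position of $M$ then lies in the last row of a submatrix
\[Z=\begin{bmatrix}A&b\\ c^T&d\end{bmatrix}\in\R^{p+1,q+1}.\]
The entries of $M-\widehat M$ along that row form the vector
\[w^T=\begin{bmatrix}c^T&d\end{bmatrix}-c^TA^+\begin{bmatrix}A&b\end{bmatrix},\]
so it suffices to bound $\|w\|$.

Split off the last coordinate, writing $w=u+\gamma e_{q+1}$ with $u^T=\begin{bmatrix}c^T(I-A^+A)&0\end{bmatrix}$. Let $P=P_{p+1}$, the projector onto the kernel of $\begin{bmatrix}A&b\end{bmatrix}$. The vector $u$ lies in this kernel and is perpendicular to $e_{q+1}$, hence also to $Pe_{q+1}$. Since $w-z_{p+1}$ is a combination of $z_1,\dots,z_p$, we have $Pz_{p+1}=Pw=u+\gamma Pe_{q+1}$. Pythagoras' theorem and $\|Pe_{q+1}\|\le1$ give
\begin{equation}\label{eq:pyth}
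h_{p+1}^2=\|u\|^2+\gamma^2\|Pe_{q+1}\|^2\ge\|w\|^2\,\|Pe_{q+1}\|^2.
\end{equation}
Take square roots and multiply by $\beta_{p+1}$. By \eqref{eq:bh} and \eqref{eq:delete}, the result is $\vol(Z)\ge\|w\|\vol(A)$. The same two formulas now give, for all $k$ and $l$,
\begin{equation}\label{eq:key}
\|w\|\,\|P_ke_l\|\le\frac{\beta_kh_k}{\vol(A)}\,\|P_ke_l\|=\frac{\vol(Z_{kl})}{\vol(A)}\,h_k.
\end{equation}

As $A$ has maximal volume, the right-hand side is at most $h_k$. Square and sum over $l$. Since $\sum_l\|P_ke_l\|^2=\rank(P_k)\ge q+1-p$, we obtain
\[(q+1-p)\,\|w\|^2\le(q+1)\,h_k^2\qquad\text{for every }k.\]
By Lemma~\ref{lem:height} with $X=M$, some $h_k^2$ is at most $\zeta_r(M^TM)\,\sigma_{r+1}(M)^2$. This proves the bound.

If $n=q$, take $Z=\left[\begin{smallmatrix}A\\ c^T\end{smallmatrix}\right]$ instead. The error in its last row is $c^T(I-A^+A)$, of length $h_{p+1}$. This is the smallest height because $\vol(A)$ is the largest base, and Lemma~\ref{lem:height} gives the bound even without the denominator.
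\end{proof}

Maximality was used only after \eqref{eq:key}, and a single competitor of $A$ is enough.

\begin{corollary}\label{cor:exchange}
Let $n>q$, let $A$ be any $p\times q$ submatrix of rank $r=p$, and form $Z$ and $w$ as above. Choose $k$ to minimise $h_k$, and then $l$ to maximise $\|P_ke_l\|$. Then
\[\|w\|\le\frac{\vol(Z_{kl})}{\vol(A)}\sqrt{\frac{\zeta_r(M^TM)}{1-r/(q+1)}}\;\sigma_{r+1}(M).\]
\end{corollary}

\begin{proof}
The largest of the numbers $\|P_ke_l\|^2$ is at least their mean, hence at least $1-r/(q+1)$. Insert this and Lemma~\ref{lem:height} into \eqref{eq:key}.
\end{proof}

\section{Concluding Remarks}

Both parts of the bound in Theorem~\ref{thm:general} are squared distances. The harmonic mean controls the smallest squared height of the bordered matrix. The number $1-r/(q+1)$ is the mean squared distance of the coordinate vectors of $\R^{q+1}$ from any subspace of dimension $r$. If an entry of the error for some other choice of $A$ exceeds the bound by a factor $\nu>1$, Corollary~\ref{cor:exchange} names an exchange which multiplies the volume by at least $\nu$.

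The identities used here have known algebraic counterparts. The square of \eqref{eq:delete} is the rank-one update formula for a Gram determinant, and its sum over $l$ recovers the lemma which \cite{dHH21} takes from \cite{MO18}. The equality in \eqref{eq:pyth}, multiplied by $\beta_{p+1}^2$, is the bordered Gram identity of \cite[Proposition 3]{dHH25}. The contribution of this note is to obtain the whole estimate from the one rule \eqref{eq:bh}, without the separate calculations behind those results. Since the constants are unchanged, the consequences drawn in \cite{dHH21} for algebraically decaying singular values follow as they do there.

\end{document}
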